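# A Sharp Consistency Threshold for Gaussian Variational Estimation in Multidimensional Item Response Theory with Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian variational EM (GVEM) algorithm of Cho, Wang, Zhang, and Xu (2021) fits the multidimensional three-parameter logistic model without numerical integration. Whether it recovers the item parameters as the numbers of subjects $N$ and items $J$ grow was left open. We show that the answer depends on an index $S_J$, which measures how far the test is from containing a subscale with a common discrimination. We assume a fixed number of normal traits, bounded item parameters, nondegenerate loadings, and $J\log N/N\to0$. The maximizer of the GVEM objective is then consistent, uniformly over items, if $S_J\to\infty$. If the guessing parameters are bounded away from zero and no item is too easy, this condition is also necessary: when $S_J$ stays bounded, guessing is underestimated by an amount that does not vanish. For an explicit family of unidimensional tests, including one in which every guessing parameter is $1/4$, the average estimate tends to zero. The failure is caused by the variational bound. Marginal maximum likelihood is consistent for all of these tests, and so is the maximizer of a different closed-form lower bound that we construct.

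**Keywords:** Multidimensional IRT, Variational Inference, Guessing, Consistency

## 1 Introduction

Multiple-choice tests often measure several abilities, and they allow examinees to guess. The multidimensional three-parameter logistic (M3PL) model describes both features. Subject $i=1,\dots,N$ has a latent trait $\theta_i\sim N(0,I_K)$ and, given that trait, answers items $j=1,\dots,J$ independently with success probabilities

$$P_j(\theta_i)=c_j+(1-c_j)\,\sigma(\alpha_j^\top\theta_i-b_j),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

Here $\alpha_j$, $b_j$ and $c_j$ are the discrimination, difficulty and guessing parameters. Correlations among the traits are absorbed into the $\alpha_j$, as is usual in exploratory analysis. Setting every $c_j$ to zero gives the two-parameter (M2PL) model.

The marginal likelihood contains a $K$-dimensional integral for each subject. Cho et al. (2021) replaced it by a closed-form lower bound, which their GVEM algorithm maximizes. They motivated the approximation by the asymptotic normality of the posterior in long tests. Their Remark 6 leaves consistency of the M3PL item parameters as an open problem.

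Earlier work suggests a positive answer. Variational estimators can be inconsistent when the information per latent variable is fixed (Westling & McCormick, 2019), and Ma, Ouyang, Wang, and Xu (2024) reported and reduced a bias of GVEM in the M2PL model. When that information grows, variational estimators are consistent in Poisson mixed models (Hall, Ormerod, & Wand, 2011) and block models (Bickel, Choi, Chang, & Zhang, 2013). For item factor analysis with growing $N$ and $J$, Chen, Li, and Zhang (2019) analyzed joint maximum likelihood, and Cui and Xu (2026) proved consistency and asymptotic normality of marginal maximum likelihood.

These results do not cover (1), for two reasons. (i) The factor-analytic theory treats item log-likelihoods that are known concave functions of a linear predictor, and an unknown guessing parameter removes both properties. (ii) Guessing allows a nonlinear change of the ability scale. Maris and Bechger (2009) found such a change for the unidimensional model with equal discriminations; see also San Martín, González, and Tuerlinckx (2015) and Wu (2016). It leaves all conditional response probabilities intact, so it can be detected only through the shape of the ability distribution.

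In this paper, we show that GVEM can choose the wrong scale however long the test is. We work with fixed $K$, bounded parameters, nondegenerate loadings, $J\to\infty$ and $J\log N/N\to0$. Theorem 1 proves consistency when an explicit index $S_J$ diverges. It also proves the converse for tests with guessing bounded away from zero and no very easy items. Theorem 2 gives tests for which the average estimated guessing parameter tends to zero. Theorem 3 gives a closed-form bound whose maximizer is consistent with no condition on $S_J$.

Section 2 states the GVEM objective. Section 3 presents the threshold, Section 4 presents the corrected bound, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Gaussian Variational EM (GVEM)

Let $M=\{(\alpha_j,b_j,c_j):j\le J\}$, and mark true values with a star. For fixed $R>0$ and $\kappa\in(0,1)$, estimation is carried out over

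$$\mathcal M=\{M:\ \|\alpha_j\|\le R,\ |b_j|\le R,\ 0\le c_j\le1-\kappa\ \text{ for all }j\}.$$

Write $p_M(y\mid\theta)$ and $p_M(y)$ for the conditional and marginal probabilities of a response vector, and $p_*=p_{M^*}$. Errors are measured in the maximum over items, up to an orthogonal matrix $O$:

$$d(M,M^*)=\min_O\max_j\big\|(O\alpha_j,b_j,c_j)-(\alpha_j^*,b_j^*,c_j^*)\big\|.$$

GVEM gives each subject a variational distribution $N(\mu,\Sigma)$ and independent Bernoulli distributions for the guessing indicators. It bounds each logistic term by the quadratic bound of Jaakkola and Jordan (2000). Put $m_j=\alpha_j^\top\mu-b_j$ and $v_j=\alpha_j^\top\Sigma\alpha_j$. The best tangent point of the quadratic bound is $(m_j^2+v_j)^{1/2}$. After the Bernoulli probabilities are also optimized, the lower bound in Section 4 of Cho et al. (2021), including its entropy terms, becomes

$$L_M(y)=\max_{\mu,\Sigma}\Big\{\sum_jg(y_j,m_j,v_j;c_j)-\mathrm{KL}(\mu,\Sigma)\Big\}\le\log p_M(y).\tag{2}$$

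Here $\mathrm{KL}(\mu,\Sigma)=\frac12(\|\mu\|^2+\operatorname{tr}\Sigma-\log\det\Sigma-K)$ and

$$g(y,m,v;c)=\log\Big\{yc+(1-c)\frac{e^{(y-1/2)m}}{2\cosh(\sqrt{m^2+v}/2)}\Big\}.\tag{3}$$

At $v=0$, this is the exact item log-likelihood

$$\ell(y,m;c)=y\log(c+e^m)-\log(1+e^m)+(1-y)\log(1-c).\tag{4}$$

We call $\hat M\in\mathcal M$ a *GVEM estimator* if it maximizes $\sum_iL_M(Y_i)$ over $\mathcal M$ up to an error $o_p(N)$.

## 3 GVEM for the M3PL Model

### 3.1 The Variational Gap

Let $w(x)=\tanh(x/2)/(2x)$, and define

$$\Lambda_M(\theta)=\sum_j(1-c_j)\,w(\alpha_j^\top\theta-b_j)\,\alpha_j\alpha_j^\top,\qquad \mathcal I_M(\theta)=\sum_j\frac{\nabla P_j(\theta)\nabla P_j(\theta)^\top}{P_j(\theta)\{1-P_j(\theta)\}}.$$

To leading order, these are the precision matrices of the variational distribution and of the posterior. Set

$$G_M(\theta)=\tfrac12\log\{\det\Lambda_M(\theta)/\det\mathcal I_M(\theta)\}.$$

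A sequence of parameters in $\mathcal M$ is *regular* if the smallest eigenvalue of $J^{-1}\sum_j\alpha_j\alpha_j^\top$ is bounded away from zero.

**Proposition 1.** *If $M$ is regular and $(\theta,Y)$ is generated from $M$, then $\log p_M(Y)-L_M(Y)=G_M(\theta)+o_p(1)$ as $J\to\infty$.*

The posterior is asymptotically normal (cf. Chang & Stout, 1993), but GVEM fits a normal distribution with the wrong covariance. This leaves a gap of order one per subject. Such a gap is harmless in directions where the log-likelihood changes by order $J$.

The transformation of Maris and Bechger (2009) is not such a direction. For one item, put $\tau=e^{\alpha^\top\theta}$ and, for $0\le s\le ce^b$,

$$c(s)=\frac{c-se^{-b}}{1-se^{-b}},\qquad b(s)=\log(e^b-s),\qquad x(s)=\log(\tau+s)-b(s).\tag{5}$$

Then $c(s)+\{1-c(s)\}\sigma(x(s))$ does not depend on $s$. If the items of a subscale share one discrimination vector, (5) is a change of their ability scale that lowers their guessing parameters. The new abilities are not normal, which costs $O(s^2)$ in expected log-likelihood. The gap, however, changes at first order in $s$.

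### 3.2 Theoretical Properties

The dimension $K$ is fixed and known, and the true parameters may change with $J$. We use the following conditions.

**(A1).** $M^*\in\mathcal M$, $\ \|\alpha_j^*\|\ge\kappa$ and $|b_j^*|\le R-\kappa$ for all $j$, and $J^{-1}\sum_j\alpha_j^*\alpha_j^{*\top}\succeq\kappa I_K$.

**(A2).** $N,J\to\infty$ and $J\log N/N\to0$.

**(A3).** $c_j^*\ge\kappa$ and $b_j^*\ge-\|\alpha_j^*\|^2/2$ for all $j$.

Define the *discrimination spread* of the test by

$$S_J=\min_{\|u\|=1,\ a\in\mathbb R^K}\ \sum_{j=1}^J(u^\top\alpha_j^*)^2\,\|\alpha_j^*-a\|^2.\tag{6}$$

It vanishes exactly when, for some direction $u$, all items that measure that direction have the same discrimination vector.

**Theorem 1.** *Suppose that (A1) and (A2) hold, and let $\hat M$ be a GVEM estimator.*

*(a) If $S_J\to\infty$, then $d(\hat M,M^*)\to0$ in probability.*

*(b) If $S_J$ is bounded and (A3) holds, then there is a constant $\eta>0$ such that*

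$$\Pr\Big\{\frac1J\sum_j\hat c_j\le\frac1J\sum_jc_j^*-\eta\Big\}\to1.$$

*Hence, under (A1)–(A3), $\hat M$ is consistent if and only if $S_J\to\infty$.*

The underestimation in part (b) can be complete.

**Theorem 2.** *Suppose that (A1) and (A2) hold with $K=1$. Suppose that $\alpha_j^*=a$ for a fixed $a\in(0,1]$, that $0<c_j^*\le1/4$, and that $b_j^*=-\log c_j^*$ for all $j$. Then every GVEM estimator satisfies $J^{-1}\sum_j\hat c_j\to0$ in probability.*

**Remark 1.** The index (6) is a sum over items, so part (a) allows the discriminations of a subscale to approach a common value. In a between-item test, one subscale with equal discriminations gives $S_J=0$, whatever the other subscales and the trait correlations are. The between-item design of Cho et al. (2021) has 15 items per trait with $\mathrm{Unif}(1,2)$ discriminations. There $E\,S_J\le15\{31/5-(15/4)^2/(7/3)\}<2.6$. Our theorems are asymptotic and do not give the size of the bias in that design.

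**Remark 2.** A sum of $J$ uniformly bounded log-prior densities is $o(N)$, so such priors change neither theorem. Theorem 2 also shows that small GVEM estimates of the $c_j$ need not mean that guessing is absent.

**Remark 3.** Turner and Sahani (2011) emphasized that variational EM favors parameters at which its bound is tight. Reizinger et al. (2022) showed that the gap acts as a regularizer among decoders of a variational autoencoder. In the present problem, the gap overrides the likelihood of an identifiable model while the information per subject diverges.

## 4 A Corrected Bound for the M3PL Model

### 4.1 Details of the Bound

Since $\sigma'''=\sigma'(1-6\sigma')\in[-1/8,1/24]$, the fourth derivative of (4) in $m$ is at least $-1/6$. For $z\sim N(0,v)$, Taylor's theorem therefore gives

$$E\,\ell(y,m+z;c)\ \ge\ \ell(y,m;c)+\frac v2\,\ell''(y,m;c)-\frac{v^2}{48}=:\tilde g(y,m,v;c).$$

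By Jensen's inequality,

$$\tilde L_M(y)=\max_{\mu,\Sigma}\Big\{\sum_j\tilde g(y_j,m_j,v_j;c_j)-\mathrm{KL}(\mu,\Sigma)\Big\}\le\log p_M(y).\tag{7}$$

The first two terms of $\tilde g$ are the delta-method approximation of Braun and McAuliffe (2010) and Wang and Blei (2013). The last term makes it a true lower bound. The objectives in (2) and (7) both take $O(JK^2+K^3)$ operations to evaluate, and neither requires integration or sampling. We do not claim closed-form coordinate updates for (7).

### 4.2 Theoretical Properties

For a set $T$ of items, let $\pi_T(M)$ be the probability that all of them are answered correctly. Write TV for total variation distance. The next result turns closeness of distributions into closeness of parameters, with no condition on $S_J$.

**Proposition 2.** *There are constants $J_0,r,C$, depending only on $(K,R,\kappa)$, such that for $J\ge J_0$, every $M^*$ satisfying (A1), and every $M\in\mathcal M$,*

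$$d(M,M^*)\le C\max_{|T|\le r}|\pi_T(M)-\pi_T(M^*)|\le C\,\mathrm{TV}(p_M,p_*).$$

**Theorem 3.** *Suppose that (A1) and (A2) hold. Let $\tilde M\in\mathcal M$ satisfy $\sum_i\tilde L_{\tilde M}(Y_i)\ge\sum_i\tilde L_{M^*}(Y_i)$, as any maximizer does. Then, for every $\epsilon>0$,*

$$d(\tilde M,M^*)^2=O_p\big(J^{-1+\epsilon}+J\log N/N\big).$$

*The marginal maximum likelihood estimator over $\mathcal M$ satisfies the same bound without the term $J^{-1+\epsilon}$.*

**Remark 4.** Consider the estimator that matches the empirical margins of order at most $r$ in maximum norm. By Proposition 2 and Hoeffding's inequality, its error is $O_p(\sqrt{\log J/N})$. Thus the parameters that GVEM misses in Theorems 1(b) and 2 can be estimated at a nearly parametric rate.

## 5 Discussions

Posterior normality does not guarantee that a Gaussian variational estimator is consistent. The gap must also be flat in every direction where the likelihood carries bounded information per subject. For the M3PL model, the affine changes of scale are such directions, and $G_M$ is invariant under them. The shift (5) is a further one when $S_J$ is bounded, and $G_M$ is not invariant under it.

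Several questions remain. Our results concern near-global maximizers over a bounded set, and we do not analyze the iterates of the algorithm. For tests with bounded $S_J$ that violate (A3), Theorem 1 makes no claim. We do not treat growing $K$ or tests longer than (A2) allows, and we do not claim that the rate in Theorem 3 is optimal. A numerical comparison of (2) and (7) at realistic test lengths would also be useful.

# Supplementary Material

## S1 Preliminaries

Constants $C$ do not depend on $N$ or $J$, and subsequences are not relabeled. Unless stated otherwise, $(\theta,Y)$ is generated from $M^*$. Write $P(t)=(P_j(t))_{j\le J}$ and

$$Z_M=\log\frac{p_*(Y)}{p_M(Y)},\qquad W_M=\log p_*(Y)-L_M(Y),\qquad \bar G_J=E\,G_{M^*}(\theta).$$

Then $W_M\ge Z_M$ and $Ee^{-Z_M}=1$. We use three elementary facts.

**(F1)** The first four derivatives of $\ell$ in $m$ are uniformly bounded.

**(F2)** The expansion $w(x)=\sum_{n=1,3,5,\dots}2/(x^2+\pi^2n^2)$ gives $|w'|\le w/\pi$. With $\xi=\sqrt{m^2+v}$, we have $\partial_vg=-\frac12\varrho\,w(\xi)$, where $\varrho\in[\kappa e^{-\xi}/2,1]$ is the share of the second summand in the braces of (3). The product $\varrho\,w(\xi)$ has bounded derivatives in $(m,v)$. If $v=0$ and $y$ is a response to an item with logit $m$, then $E\varrho=1-c$.

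**(F3)** For regular $M$, the eigenvalues of $\Lambda_M(\theta)$ and $\mathcal I_M(\theta)$ lie between $C^{-1}e^{-C\|\theta\|}J$ and $CJ$. Hence $|G_M(\theta)|\le C(1+\|\theta\|)$. The mean value theorem and the monotonicity of each $P_j$ along lines give

$$\|P(t)-P(\theta)\|^2\ge C^{-1}e^{-C\|\theta\|}J\min(\|t-\theta\|^2,1).$$

## S2 Proof of Proposition 1

We prove the following lemma at the same time.

**Lemma 1.** *Let $M$ be regular and let $(\theta,Y)$ be generated from $M$.*

*(a) The positive part of $\log p_M(Y)-\log p_M(Y\mid\theta)+\frac K2\log J$ is uniformly integrable.*

*(b) $E\{\log p_M(Y)-\tilde L_M(Y)\}=O(J^{-1+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Fix $\epsilon\in(0,1/20)$ and put $\rho=J^{-1/2+\epsilon}$ and $h(t)=\log p_M(Y\mid t)-\|t\|^2/2$. The symbol $\tilde O$ hides factors $J^{o(1)}$. The estimates below hold on an event of probability $1-O(J^{-3})$, on which $\|\theta\|\le C\sqrt{\log J}$.

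*Localization.* The Hellinger affinity of two Bernoulli laws with means $p$ and $q$ is at most $e^{-(p-q)^2/2}$. For $\|t-\theta\|\ge\rho$, Markov's inequality and (F3) give

$$\Pr\{\log p_M(Y\mid t)-\log p_M(Y\mid\theta)>-2J^\epsilon\mid\theta\}\le\exp(J^\epsilon-J^{2\epsilon-o(1)}).$$

The log-likelihood is $CJ$-Lipschitz in $t$. Take a union bound over a $J^{-1}$-net of those $t$ with $\|t\|\le J$. For $\|t\|>J$, use $h(t)\le-\|t\|^2/2$ and $h(\theta)\ge-\tilde O(J)$. We obtain

$$h(t)\le h(\theta)-J^\epsilon/2-\|t\|^2/4\qquad\text{whenever }\|t-\theta\|\ge\rho.\tag{8}$$

*Laplace expansion.* By Hoeffding's inequality and (F1), $\nabla h(\theta)=\tilde O(J^{1/2})$, and $-\nabla^2h(t)=\mathcal I_M(\theta)+O(J^{1/2+\epsilon})$ for $\|t-\theta\|\le\rho$. So $h$ has a unique maximizer $\hat t=\theta+\tilde O(J^{-1/2})$. Let $H=-\nabla^2h(\hat t)$.

By (8) and local concavity, the part of $\int e^h$ outside $\|t-\hat t\|\le\rho/2$ is relatively smaller than every power of $J$. Inside this ball, the cubic Taylor term is odd and $O(J^{-1/2+3\epsilon})$, and the remainder is $O(J^{-1+4\epsilon})$. Therefore

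$$\log p_M(Y)=h(\hat t)-\tfrac12\log\det H+O(J^{-1+6\epsilon}).\tag{9}$$

By (9) and local strong concavity, the variable in (a) is at most $Ce^{C\|\theta\|}(1+\|\nabla h(\theta)\|^2/J)$, which is bounded in $L^2$. On the exceptional event it is at most $CJ(1+\|\theta\|)$, which contributes $o(1)$ in $L^1$. This proves (a).

At $(\mu,\Sigma)=(\hat t,H^{-1})$, the objective in (7) equals $h(\hat t)-\frac12\log\det H-\tilde O(J^{-1})$. The choice $(0,I_K)$ shows that $\log p_M-\tilde L_M\le CJ$ always. Since $\epsilon$ is arbitrary, (9) proves (b).

*The GVEM bound.* Write the objective in (2) as

$$h(\mu)-\Pi-\tfrac12(\operatorname{tr}\Sigma-\log\det\Sigma-K),\qquad \Pi=\sum_j\{\ell(Y_j,m_j;c_j)-g(Y_j,m_j,v_j;c_j)\}.$$

Both subtracted terms are nonnegative, and the value at $(\hat t,I_K/J)$ is $h(\hat t)-O(\log J)$. At the maximizer, therefore, $\Pi$ and $\operatorname{tr}\Sigma$ are $O(\log J)$, and $\|\mu-\theta\|\le\rho$ by (8). Then (F2) gives $\Pi\ge J^{1-o(1)}\operatorname{tr}\Sigma$, so $\operatorname{tr}\Sigma\le J^{-1+\epsilon}$.

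On the set where $\|\mu-\theta\|\le\rho$ and $\operatorname{tr}\Sigma\le J^{-1+\epsilon}$, (F2) and Hoeffding's inequality give $\Pi=\frac12\operatorname{tr}\{\Lambda_M(\theta)\Sigma\}+o(1)$ uniformly. This set contains $(\hat t,\Lambda_M(\theta)^{-1})$. Maximizing gives $L_M(Y)=h(\hat t)-\frac12\log\det\Lambda_M(\theta)+o(1)$. Subtracting this from (9) proves Proposition 1. ∎

## S3 From the Sample to the Population

The next lemma is a standard exponential-moment argument (cf. Zhang, 2006).

**Lemma 2.** *Let $\gamma\in(0,1)$ and $N\ge J\ge2$. With probability at least $1-1/N$, for all $M\in\mathcal M$,*

$$-\frac1\gamma\log Ee^{-\gamma W_M}\le\frac1N\sum_iW_M(Y_i)+\frac{CJ\log N}{\gamma N}.$$

*The same statement holds for $Z_M$.*

*Proof.* Both $L_M$ and $\log p_M$ are at least $-CJ$, and $g\le0$. Thus (2) may be restricted to $\|\mu\|^2+\operatorname{tr}\Sigma\le CN$. The integral defining $p_M$ may be restricted to $\|t\|^2\le CN$, with relative error at most $e^{-N}$.

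On these ranges, the fraction in (3) is at least $e^{-CN}$. Each item term is then Lipschitz in $(\alpha,b,\log(c+e^{-CN}))$, with a constant polynomial in $N$. These coordinates range over a set of diameter $O(N)$. So there is a set of at most $N^{CJ}$ parameters that approximates every $W_M$ and $Z_M$ within $C/N$, uniformly in $y$. Apply Markov's inequality to $\exp\{-\gamma\sum_iW_M(Y_i)\}$ at each of them and take a union bound. The argument for $Z_M$ is identical. ∎

By (A2), we can fix $\gamma=\gamma_J\to0$ with $J\log N/(\gamma N)\to0$. Put $Q(M)=-\gamma^{-1}\log Ee^{-\gamma W_M}$. For every deterministic sequence $M^\circ\in\mathcal M$,

$$Q(\hat M)\le N^{-1}\sum_iW_{M^\circ}(Y_i)+o_p(1).\tag{10}$$

**Lemma 3.** *Assume (A1) and (A2), and let $M^\circ$ be regular. Let $\varphi:\mathbb R^K\to\mathbb R^K$ be continuous and injective, with $\|\varphi(\theta)\|\le C(1+\|\theta\|)$. Suppose that*

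$$P_j^*(\theta)=c_j^\circ+(1-c_j^\circ)\,\sigma\{\alpha_j^{\circ\top}\varphi(\theta)-b_j^\circ-z_j(\theta)\},\qquad\sum_jz_j(\theta)^2\le\bar z\,e^{C\|\theta\|}.$$

*Suppose also that $\bar z$ and $k=\mathrm{KL}\{\text{law of }\varphi(\theta)\,\|\,N(0,I_K)\}$ are bounded in $J$. Then*

$$Q(\hat M)\le k+C\bar z+E\,G_{M^\circ}(\varphi(\theta))+o_p(1).$$

*Proof.* Let $U=\log p_*(Y\mid\theta)-\log p_{M^\circ}(Y\mid\varphi(\theta))$. By (F1), $U=-\sum_j\ell_j'z_j+O(\sum_jz_j^2)$. Given $\theta$, the true item scores $\ell_j'$ are bounded, centered and independent. Hence $EU\le C\bar z$ and $EU^2\le C$.

The KL divergence of the law of $(\varphi(\theta),Y)$ from the joint law under $M^\circ$ equals $k+EU$. Marginalizing gives $EZ_{M^\circ}\le k+C\bar z$. Bounded divergence also implies contiguity, so Proposition 1 gives

$$W_{M^\circ}-Z_{M^\circ}=G_{M^\circ}(\varphi(\theta))+o_p(1).$$

Evaluating (2) at $(\varphi(\theta),I_K/J)$ yields

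$$Z_{M^\circ}\le W_{M^\circ}\le U+\tfrac12\|\varphi(\theta)\|^2+C+\big\{\log p_*(Y)-\log p_*(Y\mid\theta)+\tfrac K2\log J\big\}.$$

By Lemma 1(a) and $Ee^{-Z_{M^\circ}}=1$, both $Z_{M^\circ}$ and $W_{M^\circ}$ are uniformly integrable. By (F3), so is $G_{M^\circ}(\varphi(\theta))$. Take expectations, and apply the weak law of large numbers for uniformly integrable arrays in (10). ∎

Suppose that $Q(\hat M)\le q_J+o_p(1)$ for constants $q_J$. Then, for some constants $\epsilon_J\to0$, the estimator lies in $\{M:Q(M)\le q_J+\epsilon_J\}$ with probability tending to one. It therefore suffices to study deterministic sequences in such sets.

## S4 Proof of Proposition 2

The second inequality is immediate. Suppose the first fails for all choices of constants. Then for each $n$ there is a pair $(M,M^*)$ with $J\ge n$ and $d_n=d(M,M^*)>0$, whose margins of order at most $n$ differ by at most $d_n/n$. Rotate $M$ so that $O=I_K$ attains $d_n$.

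Write $\zeta=(\alpha,b,c)$ and let $P_\zeta$ be the corresponding curve (1). Attach to each item the bounded triple $(\zeta^*,\zeta,\dot\zeta)$, where $\dot\zeta=(\zeta-\zeta^*)/d_n$. Along a subsequence, $d_n$ converges, the empirical law of the triples converges weakly, and the set of triples converges in Hausdorff distance to a set $\mathcal X$.

By (A1), the support of the limit law contains $K$ triples whose vectors $\alpha^*$ form a basis. Label them $1,\dots,K$, and label an arbitrary point of $\mathcal X$ by $0$. Put

$$X=(P_{\zeta_k^*}(\theta))_{k=1}^K,\qquad X'=(P_{\zeta_k}(\theta))_{k=1}^K.$$

The map $\theta\mapsto X$ is a diffeomorphism onto an open box. Every neighborhood of a support point contains unboundedly many items. So every monomial in $X$, with or without the factor $P_{\zeta_0^*}$, is a limit of products over *distinct* items, and the same items give the corresponding monomial in $X'$. The expectations of these products are margins.

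*Case 1: $\lim d_n>0$.* For all polynomials $f$,

$$Ef(X')=Ef(X),\qquad E\{P_{\zeta_0}f(X')\}=E\{P_{\zeta_0^*}f(X)\}.$$

Thus $X'$ and $X$ have the same law. The lower endpoints of the coordinate supports give $c_k=c_k^*$. The two Gaussian vectors of logits then have the same law. Hence $b_k=b_k^*$ and $O\alpha_k=\alpha_k^*$ for a single orthogonal $O$.

By the second identity, $P_{(O\alpha_0,b_0,c_0)}-P_{\zeta_0^*}$ is orthogonal to all polynomials in $X$, so it vanishes. Since $\alpha_0^*\neq0$, we get $(O\alpha_0,b_0,c_0)=\zeta_0^*$ throughout $\mathcal X$. This forces $d_n\to0$, a contradiction.

*Case 2: $d_n\to0$.* For $k=0,\dots,K$, let $\dot P_k$ be the derivative of $P_\zeta$ at $\zeta_k^*$ in the direction $\dot\zeta_k=(\dot\alpha_k,\dot b_k,\dot c_k)$. With $x_k=\alpha_k^{*\top}\theta-b_k^*$,

$$\dot P_k=(1-c_k^*)\sigma'(x_k)\,\psi_k,\qquad\psi_k=\dot\alpha_k^\top\theta-\dot b_k+\dot c_k\frac{1+e^{-x_k}}{1-c_k^*}.$$

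Define a vector field $V(\theta)$ by $\alpha_k^{*\top}V=\psi_k$ for $k=1,\dots,K$. Divide the differences of margins by $d_n$ and take limits. For $F=f(X)$, this gives

$$E(V^\top\nabla F)=0,\qquad E(\dot P_0F+P_{\zeta_0^*}V^\top\nabla F)=0.\tag{11}$$

We have $V^\top\nabla F=\sum_{k\ge1}\dot P_k\,\partial_kf(X)$ with $\dot P_k$ integrable. So (11) extends from polynomials to all $f\in C^1([0,1]^K)$.

First let $F$ be a smooth compactly supported function of $x_k$ alone. The first identity shows that $E(\psi_k\mid x_k)$ times the density of $x_k$ is constant. This product tends to zero at infinity, so it is zero. Hence $\dot c_k=\dot b_k=0$ for $k=1,\dots,K$, and $V=\Omega\theta$ for a matrix $\Omega$.

Next let $F\in C_c^\infty(\mathbb R^K)$. Integration by parts gives $\operatorname{tr}\Omega=\theta^\top\Omega\theta$ for all $\theta$, so $\Omega$ is skew-symmetric. Apply the first identity to $P_{\zeta_0^*}F$ and subtract it from the second. This gives $\dot P_0=V^\top\nabla P_{\zeta_0^*}$, that is, $\psi_0=\alpha_0^{*\top}\Omega\theta$.

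Therefore $\dot\zeta_0=(\Omega^\top\alpha_0^*,0,0)$ throughout $\mathcal X$. The rotation $\exp(-d_n\Omega^\top)$ now yields $d(M,M^*)=o(d_n)$, a contradiction. ∎

## S5 Parameters with a Competitive Bound

Put $\delta(M)=J^{-1}\sum_j(c_j^*-c_j)$. The following lemma is the main step.

**Lemma 4.** *Assume (A1). Let $M\in\mathcal M$ be a deterministic sequence with $Q(M)\le\bar G_J+q+o(1)$ for a constant $q$. Every subsequence has a further subsequence along which one of the following holds.*

*(i) $\delta(M)\to0$ and $q\ge0$. If $q=0$, then also $\mathrm{TV}(p_M,p_*)\to0$.*

*(ii) $\delta(M)$ has a positive limit and $S_J$ is bounded.*

*Proof.* We pass to subsequences freely, so that bounded sequences converge and tight sequences converge jointly in law. We drop the subscript on $W_M$ and $Z_M$.

**Step 1: a coupling.** The function $\chi_\gamma(x)=(1-e^{-\gamma x})/\gamma$ decreases in $\gamma$. Hence $Q(M)\ge E\chi_\gamma(W)\ge E\chi_{\gamma_0}(W)$ for fixed $\gamma_0\in(0,1/2]$ and large $J$. Let $W_\infty$ be a limit in law of $W$ in $(-\infty,\infty]$. Since $Ee^{-W}\le1$, the variables $\chi_{\gamma_0}(W)$ are uniformly integrable. Letting $J\to\infty$ and then $\gamma_0\downarrow0$ gives

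$$EW_\infty\le\lim\bar G_J+q.\tag{12}$$

In particular, $W$ and $Z$ are tight.

Given $(\theta,Y)$, draw $\theta'$ from the posterior distribution under $M$ given $Y$. The law of $(\theta',Y)$ has density $e^Z$ with respect to the joint law under $M$. For any event $\mathcal E$ concerning this pair and any $z$,

$$\Pr(\mathcal E)\le\Pr(Z>z)+e^z\Pr\nolimits_M(\mathcal E).$$

So all $O_p$ and $o_p$ statements that hold under $M$ transfer to $(\theta',Y)$. For example, $\theta'=O_p(1)$.

**Step 2: $M$ is regular.** Define $\Psi(t)=J^{-1}\sum_j\alpha_j^*P_j(t)$ and $\Psi^*(t)=J^{-1}\sum_j\alpha_j^*P_j^*(t)$. Both $\Psi(\theta')$ and $\Psi^*(\theta)$ equal $J^{-1}\sum_j\alpha_j^*Y_j+o_p(1)$. Along a subsequence, both maps converge locally in $C^1$.

By (A1), the limit of $\Psi^*$ has a positive definite Jacobian everywhere. So $\Psi^*(\theta)$ has an absolutely continuous limit law. If the smallest eigenvalue of $J^{-1}\sum_j\alpha_j\alpha_j^\top$ tended to zero, the limit of $\Psi$ would be a Lipschitz map that is constant in one direction. Its range would be a null set, a contradiction. Thus $M$ is regular, and Proposition 1 transfers:

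$$W=Z+G_M(\theta')+o_p(1).\tag{13}$$

**Step 3: the residual $e=P^*(\theta)-P(\theta')$ satisfies $\|e\|=O_p(1)$.** Let $\varepsilon=Y-P^*(\theta)$ and $\varepsilon'=Y-P(\theta')$. Fix a closed ball $B$, condition on $\theta$, and let $t_0$ minimize $\|P(t)-P^*(\theta)\|$ over $B$. By (F3), for $t\in B$,

$$\sqrt J\,\|t-t_0\|\le C\|P(t)-P(t_0)\|\le2C\|P(t)-P^*(\theta)\|.$$

Each derivative of $t\mapsto J^{-1/2}\varepsilon^\top P(t)$ has a bounded second moment. By Sobolev's embedding, the Lipschitz constant of this function on $B$ is $O_p(1)$. Chebyshev's inequality gives $\varepsilon^\top\{P(t_0)-P^*(\theta)\}=O_p(1)\|P(t_0)-P^*(\theta)\|$. Together these give

$$|\varepsilon^\top\{P(t)-P^*(\theta)\}|\le O_p(1)\,\|P(t)-P^*(\theta)\|\qquad\text{uniformly in }t\in B.$$

Since $\theta'$ is tight, $|\varepsilon^\top e|\le O_p(1)\|e\|$. Exchanging the two models and transferring gives $|\varepsilon'^\top e|\le O_p(1)\|e\|$. The claim follows because $e=\varepsilon'-\varepsilon$.

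Define $D_j>0$ by $D_j^2=J^{-1}+E\{e_j^2/(1+\|e\|^2)\}$. Then

$$\sum_jD_j^2\le2,\qquad e_j=O_p(D_j)\ \text{ for every sequence of indices }j.\tag{14}$$

**Step 4: matching the odds.** The odds of success in (1) are $(c_j+e^{\alpha_j^\top\theta-b_j})/(1-c_j)$. Define the bounded numbers

$$s_j=e^{b_j^*}\,\frac{c_j^*-c_j}{1-c_j},\qquad o_j=b_j-b_j^*+\log\frac{1-c_j}{1-c_j^*}.$$

In the notation of (5), $c_j=c_j^*(s_j)$. By (14) and tightness,

$$e^{\alpha_j^{*\top}\theta}+s_j=e^{\alpha_j^\top\theta'-o_j}+O_p(D_j).$$

Consider any sequence of indices with $D_j\to0$. Since $\|\alpha_j^*\|\ge\kappa$, the variable $e^{\alpha_j^{*\top}\theta}$ falls below any given positive number with probability bounded away from zero. Hence $\liminf s_j\ge0$, and we may take logarithms with probability tending to one:

$$\log(e^{\alpha_j^{*\top}\theta}+s_j)=\alpha_j^\top\theta'-o_j+O_p(D_j).\tag{15}$$

All but $2\sqrt J$ items have $D_j\le J^{-1/4}$. It follows that $\delta_\infty=\lim\delta(M)\ge0$. If $\delta_\infty=0$, then $J^{-1}\sum_j|s_j|\to0$. If $\delta_\infty>0$, a positive fraction of the $s_j$ exceed a positive constant.

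At most $2J/C^2$ items have $D_j>C/\sqrt J$. Also, deleting at most $\kappa J/(2R^2)$ items leaves the smallest eigenvalue in (A1) at least $\kappa/2$. We can therefore select $K$ items one at a time, relabeled $1,\dots,K$, with these properties:

- $D_k=O(J^{-1/2})$, and $\alpha_1^*,\dots,\alpha_K^*$ converge to a basis.
- If $\delta_\infty=0$, then $s_k\to0$ for all $k\le K$.
- If $\delta_\infty>0$, then $s_1\to\bar s>0$.

Let $A_0$ have rows $\alpha_1^\top,\dots,\alpha_K^\top$. By (15),

$$A_0\theta'=\big(\log(e^{\alpha_k^{*\top}\theta}+s_k)+o_k\big)_{k\le K}+O_p(J^{-1/2}).\tag{16}$$

The right side has an absolutely continuous limit law and $\theta'$ is tight. So the limit of $A_0$ is nonsingular.

**Step 5: the case $\delta_\infty=0$.** By (16), $\theta'=T\theta+t_1+o_p(1)$ for a fixed nonsingular matrix $T$ and a fixed vector $t_1$. For all but $o(J)$ items, $D_j$ and $s_j$ tend to zero uniformly. For any sequence of these items, (15) gives

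$$T^\top\alpha_j-\alpha_j^*\to0,\qquad c_j-c_j^*\to0,\qquad\alpha_j^\top\theta'-b_j=\alpha_j^{*\top}\theta-b_j^*+o_p(1).$$

Hence $T^\top\Lambda_M(\theta')T=\Lambda_{M^*}(\theta)+o_p(J)$, and likewise for $\mathcal I$. The factors $\det T$ cancel in $G_M$, so (13) becomes $W=Z+G_{M^*}(\theta)+o_p(1)$.

By (12) and (F3), the limit in law $Z_\infty$ satisfies $EZ_\infty\le q$. Fatou's lemma gives $Ee^{-Z_\infty}\le1$. By Jensen's inequality, $EZ_\infty\ge0$, with equality only if $Z_\infty=0$ almost surely. So $q\ge0$. If $q=0$, then $\mathrm{TV}(p_M,p_*)=E(1-e^{-Z})_+\to0$. This is (i).

**Step 6: the case $\delta_\infty>0$.** Define $u$ by $u^\top\alpha_1^*=1$ and $u^\top\alpha_k^*=0$ for $2\le k\le K$. It converges to a nonzero vector. We claim that

$$|u^\top\alpha_j^*|\,\|\alpha_j^*-\alpha_1^*\|\le CD_j\qquad\text{for all }j.\tag{17}$$

Squaring, summing and using (14) then bounds $S_J$, which is (ii).

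Suppose (17) fails. Choose indices $j$ with $D_j=o(|u^\top\alpha_j^*|\,\|\alpha_j^*-\alpha_1^*\|)$. In particular, $D_j\to0$. Draw $\theta''$ from the conditional law of $\theta'$ given the true trait, evaluated at $\theta+u$. The law of $(\theta+u,\theta'')$ is contiguous to that of $(\theta,\theta')$, so (15) and (16) hold for both pairs. Define

$$\Gamma_{a,s}(\theta)=\int_0^1\frac{dr}{1+se^{-a^\top(\theta+ru)}},\qquad\text{so that}\qquad\log\frac{e^{a^\top(\theta+u)}+s}{e^{a^\top\theta}+s}=(u^\top a)\,\Gamma_{a,s}(\theta).$$

Subtract the two versions of (16). Up to $O_p(J^{-1/2})$, the difference $\theta''-\theta'$ equals $\Gamma_{\alpha_1^*,s_1}(\theta)$ times the first column of $A_0^{-1}$. Now subtract the two versions of (15) and divide by $u^\top\alpha_j^*$. For deterministic numbers $\beta$, we obtain

$$\Gamma_{\alpha_j^*,s_j}(\theta)-\beta\,\Gamma_{\alpha_1^*,s_1}(\theta)=o_p(\|\alpha_j^*-\alpha_1^*\|).\tag{18}$$

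Let $(\alpha_j^*,s_j)\to(a,s)$ and $\alpha_1^*\to\bar a$. Both functions in (18) have positive finite limits. So $\beta$ has a positive finite limit $\beta_\infty$, and $\Gamma_{a,s}=\beta_\infty\Gamma_{\bar a,\bar s}$ identically.

The right side is not constant, so $s>0$. Both functions $\Gamma$ then have range $(0,1)$, so $\beta_\infty=1$. They are strictly increasing functions of $a^\top\theta$ and $\bar a^\top\theta$ respectively, so $a$ is a positive multiple of $\bar a$. As $a^\top\theta\to\infty$,

$$1-\Gamma_{a,s}(\theta)\sim se^{-a^\top\theta}\int_0^1e^{-r\,u^\top a}\,dr.$$

Comparing these tails gives $(a,s)=(\bar a,\bar s)$.

Now divide (18) by the norm of $(\alpha_j^*-\alpha_1^*,\,s_j-s_1,\,\beta-1)$, which tends to zero. In the limit, some unit vector $(\dot a,\dot s,\dot\beta)$ satisfies, for all $\theta$,

$$\int_0^1\sigma'(\bar a^\top\theta+r-\log\bar s)\,\{\dot a^\top(\theta+ru)-\dot s/\bar s\}\,dr=\dot\beta\,\Gamma_{\bar a,\bar s}(\theta).$$

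Sending $\theta$ to infinity in the direction $\bar a$ gives $\dot\beta=0$. Dividing by the integral of the weight $\sigma'$ then shows that $\dot a^\top\theta$ is bounded in $\theta$. Thus $\dot a=0$, and finally $\dot s=0$. This contradiction proves (17). ∎

## S6 Proof of Theorem 1

**Part (a).** Lemma 3 with $M^\circ=M^*$ and $\varphi(\theta)=\theta$ gives $Q(\hat M)\le\bar G_J+o_p(1)$. Apply Lemma 4 with $q=0$. Alternative (ii) is impossible, so $\mathrm{TV}(p_{\hat M},p_*)\to0$ in probability. Proposition 2 completes the proof.

**Part (b).** It suffices to find a constant $q<0$ such that $Q(\hat M)\le\bar G_J+q+o_p(1)$. Alternative (i) of Lemma 4 is then impossible. So the infimum of $\delta(M)$ over the sets $\{Q\le\bar G_J+q+\epsilon_J\}$ has a positive lower limit, which is the assertion.

*A nearly homogeneous subscale.* Let $(u,a)$ attain (6). Then $\|a\|\le R$, because $a$ is a weighted mean of the $\alpha_j^*$. Put $n_j=u^\top\alpha_j^*$. We have

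$$\sum_jn_j^2(n_j-u^\top a)^2\le S_J,\qquad\sum_jn_j^2\ge\kappa J,\qquad\sum_jn_j^4\ge\kappa\sum_jn_j^2.$$

The triangle inequality gives $|u^\top a|\ge\sqrt\kappa-o(1)$. Rescale $u$, and with it the $n_j$, so that $u^\top a=1$. The vector $u$ stays bounded. Let $\mathcal B=\{j:n_j>1/2\}$. Outside $\mathcal B$ we have $\|\alpha_j^*-a\|\ge1/(2\|u\|)$. Since $S_J$ is bounded,

$$\sum_{j\in\mathcal B}\|\alpha_j^*-a\|^2+\sum_{j\notin\mathcal B}n_j^2\le C.\tag{19}$$

*A competitor.* For a small fixed $s>0$, let $M_s$ replace $(b_j^*,c_j^*)$ by $(b_j^*(s),c_j^*(s))$ from (5) for $j\in\mathcal B$. All other parameters are unchanged. By (A1) and (A3), $M_s$ is regular and lies in $\mathcal M$. Put

$$\tau=e^{a^\top\theta},\qquad l=\log(1+s/\tau),\qquad\varphi(\theta)=\theta+l\,u.$$

The identity in Lemma 3 holds with

$$z_j=n_jl-\mathbf 1\{j\in\mathcal B\}\log(1+se^{-\alpha_j^{*\top}\theta}).$$

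By (19), $\sum_jz_j^2\le Cs^2e^{C\|\theta\|}$. Here and below, the constants do not depend on $s$.

Since $a^\top\varphi(\theta)=\log(\tau+s)$, the map $\varphi$ is injective. Its Jacobian determinant is $e^{-l}$. Gaussian integration by parts gives $E(l\,u^\top\theta)=E(e^{-l}-1)$. Therefore

$$k=E\{l\,u^\top\theta+\tfrac12\|u\|^2l^2+l\}=E\{e^{-l}-1+l+\tfrac12\|u\|^2l^2\}\le Cs^2.$$

Lemma 3 now gives

$$Q(\hat M)\le E\,G_{M_s}(\varphi(\theta))+Cs^2+o_p(1).\tag{20}$$

*The change in the gap.* Take any subsequence along which $u$, $a$ and the empirical law of the true item parameters converge, and call the limit law $\nu$. By (19), $\nu$ is concentrated on $\{\alpha=a\}\cup\{u^\top\alpha=0\}$. By (A1), the first set has positive mass. For each $\theta$,

$$J^{-1}\Lambda_{M_s}(\varphi(\theta))\to\Lambda_0+\lambda_saa^\top,\qquad J^{-1}\mathcal I_{M_s}(\varphi(\theta))\to\mathcal I_0+\iota_saa^\top.$$

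The matrices $\Lambda_0$ and $\mathcal I_0$ annihilate $u$ and do not depend on $s$. The scalars satisfy

$$\lambda_s=\int_{\{\alpha=a\}}\{1-c(s)\}\,w(x(s))\,d\nu,\qquad\iota_s=(1+s/\tau)^2\iota_0.$$

The last identity is the change of variables rule for Fisher information: (5) preserves the response probabilities, and $\partial x(s)/\partial\log\tau=\tau/(\tau+s)$.

For a singular matrix $\Lambda_0$, the determinant of $\Lambda_0+\lambda aa^\top$ is proportional to $\lambda$. By (F3) and dominated convergence,

$$E\,G_{M_s}(\varphi(\theta))-\bar G_J\to E\Big\{\frac12\log\frac{\lambda_s}{\lambda_0}-\log\Big(1+\frac s\tau\Big)\Big\}.\tag{21}$$

From (5), $\partial_s\log\{1-c(s)\}=(e^b-s)^{-1}$ and $\partial_sx(s)=(\tau+s)^{-1}+(e^b-s)^{-1}$. Put $m_0=E\tau^{-1}=e^{\|a\|^2/2}\ge1$. By (A3), $e^b\ge1/m_0$ for $\nu$-almost every item with $\alpha=a$. Using $|w'|\le w/\pi$, the derivative in $s$ of the right side of (21) is at most

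$$\frac{1+1/\pi}{2(1/m_0-s)}-\Big(1-\frac1{2\pi}\Big)E\frac1{\tau+s}\ \le\ -\Big(\frac12-\frac1\pi\Big)m_0+Cs.$$

So the limit in (21) is at most $-0.18s+Cs^2$, with $C$ independent of the subsequence. By (20),

$$Q(\hat M)\le\bar G_J-0.18s+Cs^2+o_p(1).$$

A sufficiently small fixed $s$ gives the required $q<0$. The last sentence of the theorem follows by applying (b) along a subsequence on which $S_J$ is bounded. ∎

## S7 Proof of Theorem 2

Here $c_j^*e^{b_j^*}=1$, so (5) applies to every item for $0\le s\le1$, and $c_j^*(1)=0$. Put $\tau=e^{a\theta}$ and $y_s=\log(\tau+s)$. Define

$$V(s)=\operatorname{Var}(y_s),\qquad\lambda_s=\sum_j\{1-c_j^*(s)\}\,w(x_j(s)),\qquad\Phi_J(s)=\frac12\log\frac{V(s)}{a^2}+\frac12E\log\frac{\lambda_s}{\lambda_0}.$$

Among the affine images of $y_s$, the standardized one has the smallest KL divergence from $N(0,1)$. By the change of variables formula for entropy, this divergence is

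$$k(s)=\tfrac12\log\{V(s)/a^2\}+E\log(1+s/\tau).$$

As in S6, the function $G$ of the shifted test, evaluated at the shifted ability on any affine scale, equals

$$G_{M^*}(\theta)+\tfrac12\log(\lambda_s/\lambda_0)-\log(1+s/\tau).\tag{22}$$

*Upper bound.* Apply Lemma 3 with $\varphi$ equal to the standardized $y_1$, and with $\alpha_j^\circ=\sqrt{V(1)}$, $b_j^\circ=b_j^*(1)-Ey_1$, $c_j^\circ=0$ and $z_j=0$. The Gaussian Poincaré inequality gives $V(1)\le a^2$. Also,

$$0\le Ey_1=E\log\{2\cosh(a\theta/2)\}\le\log2+\tfrac18<\log3\le b_j^*(1).$$

Hence $M^\circ\in\mathcal M$, and $Q(\hat M)\le\bar G_J+\Phi_J(1)+o_p(1)$.

*Lower bound.* Let $M$ be any deterministic sequence with $Q(M)\le\bar G_J+\Phi_J(1)+o(1)$. Pass to a subsequence and use Steps 1–4 of Lemma 4 with $q=\lim\Phi_J(1)$. Since $c_j\ge0$, we have $s_j\le1$. By (16), $\theta'$ converges in probability to a nonconstant affine function of $y_s$ for some $s\in[0,1]$.

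Take any sequence of items with $D_j\to0$ and $s_j\to s'$. By (15), $y_{s'}$ is an affine function of $y_s$. Letting $\theta\to\infty$ shows that the slope is one and the intercept is zero, so $s'=s$. Thus, for all but $o(J)$ items, $c_j-c_j^*(s)\to0$, the $\alpha_j$ tend to a common value, and the logits at $\theta'$ equal $x_j(s)+o_p(1)$. Hence $G_M(\theta')$ equals (22) up to $o_p(1)$.

For bounded continuous $f$, the coupling gives $Ee^{f(\theta')-Z}=Ee^{f(\theta)}$. Let $\theta'_\infty$ be the limit of $\theta'$. Fatou's lemma and Jensen's inequality yield

$$EZ_\infty\ge Ef(\theta'_\infty)-\log Ee^{f(\theta)}.$$

By the Donsker–Varadhan formula, the supremum of the right side over $f$ is the KL divergence of the law of $\theta'_\infty$ from $N(0,1)$. So $EZ_\infty\ge k(s)$. Together with (12), (13) and (22), this gives

$$\lim\{\Phi_J(s)-\Phi_J(1)\}\le0.\tag{23}$$

*Only $s=1$ satisfies (23).* Let $\tau'$ be an independent copy of $\tau$. Then

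$$V(s)=\tfrac12E\Big(\int_{\tau'}^\tau\frac{dx}{x+s}\Big)^2.$$

Products and mixtures preserve log-convexity, so $V$ is log-convex in $s$.

Let $p=E\sigma'(a\theta)$. From $\sigma'(x)\ge\frac14e^{-x^2/4}$ we get $p\ge\frac14(1+a^2/2)^{-1/2}>0.204$. Split $y_1$ into its odd part $a\theta/2$ and its even part $\log\{2\cosh(a\theta/2)\}$. Gaussian integration by parts gives

$$-V'(1)=2\operatorname{Cov}\{y_1,\sigma(a\theta)\}=a^2p.$$

For an even function $f$, the Hermite expansion gives $\operatorname{Var}f(\theta)\le\frac12Ef'(\theta)^2$. So $V(1)\le a^2/4+\frac12a^2(\frac14-p)$. By log-convexity,

$$\log\frac{V(s)}{V(1)}\ge(1-s)\frac{2p}{3/4-p}\ge0.74\,(1-s).$$

Next, $e^{b_j^*}\ge4$ implies $\log\{(e^{b_j^*}-s)/(e^{b_j^*}-1)\}\le(1-s)/3$. Convexity in $s$ and the symmetry of $\theta$ give $E(y_1-y_s)\le(1-s)Ey_1$. By (5) and $|w'|\le w/\pi$,

$$E\log\frac{\lambda_1}{\lambda_s}\le(1-s)\Big\{\frac{1+1/\pi}3+\frac{\log2+1/8}\pi\Big\}\le0.71\,(1-s).$$

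Therefore $\Phi_J(s)-\Phi_J(1)\ge0.015\,(1-s)$, and (23) forces $s=1$. Since $c_j^*(1)=0$, we conclude that $J^{-1}\sum_jc_j\to0$. This holds for every such sequence $M$, and hence in probability for $\hat M$. ∎

## S8 Proof of Theorem 3

By (7) and the assumption on $\tilde M$,

$$\frac1N\sum_iZ_{\tilde M}(Y_i)\le\frac1N\sum_i\{\log p_*(Y_i)-\tilde L_{M^*}(Y_i)\}.$$

The summands on the right are nonnegative. By Lemma 1(b) and Markov's inequality, their average is $O_p(J^{-1+\epsilon})$. For the marginal maximum likelihood estimator, the left side is at most zero.

Let $\mathcal A_M=Ee^{-Z_M/2}$ be the Hellinger affinity of $p_M$ and $p_*$. Then

$$\mathrm{TV}(p_M,p_*)^2\le1-\mathcal A_M^2\le-2\log\mathcal A_M.$$

Lemma 2 for $Z_M$ with $\gamma=1/2$, followed by Proposition 2, gives both bounds. ∎
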